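\documentclass{article}
\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{Worst-case rate optimality of the tuned Extended Kalman Filter on high-dimensional Lipschitz classes with linear output}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the Extended Kalman Filter (EKF) can be tuned to converge globally, and whether a more expensive filter can do better. We consider classes of systems with a linear output, a fixed linear part repeated over $d$ coordinates, and arbitrary time-varying Lipschitz nonlinearities coupling these coordinates. A contraction inequality that does not involve $d$ defines a rate $\rho_*$. In discrete time, if $\rho_*<\rho<1$, the standard EKF with a suitable constant tuning converges at rate $\rho$ from every initial estimate and covariance. If $0<\rho<\rho_*$ and $d$ is large, every deterministic filter that knows the nonlinearities through at most $e^{cd}$ evaluations per step, and never evaluates them at past times, has error at least $c\rho^k$ at every step $k$ on some system of the class. Contraction is thus necessary as well as sufficient. A continuous-time counterpart holds for filters with bounded corrections, up to an arbitrarily small change of the Lipschitz constant. In contrast, a discrete-time estimator that may evaluate the model at past times achieves every rate above the detectability limit of the class, with a number of evaluations independent of $d$.
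\end{abstract}

\section{Introduction}

The Extended Kalman Filter applies Kalman's linear filter to the linearization of a nonlinear model at the current estimate. It consults the model at one point per time step, and it may diverge when started far from the true state. A common response is to consult the model at more points, as the unscented, ensemble and particle filters do. This raises two questions. When can the EKF itself be made to converge globally? When it cannot, do the additional points help?

Most convergence theorems for the EKF are local \cite{baras,reif,krener}. Global results concern special structures, such as triangular forms \cite{deza} and stable or fully observed signals \cite{delmoral,karvonen}. Bonnabel and Slotine \cite{BS} approached the problem through contraction theory \cite{LS}: the true state and the estimate solve the same virtual system, so it is enough that this system be contracting. For linear outputs they obtained a global criterion, and they suggested adding a constant matrix to the Riccati equation to improve the rate. Their criterion is only sufficient, and it involves the Riccati solution, which is assumed to be bounded.

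In this paper we show that, in a worst-case sense, contraction is also necessary, and not only for the EKF. We fix the linear part of the system, repeat it over $d$ coordinates, and let the nonlinearities range over all time-varying maps with given Lipschitz constants. The output is linear. If the class has a constant contraction metric on the unmeasured directions, this metric tells us how to tune the EKF. If it has none, the dual certificate of this fact tells us how to hide a trajectory from exponentially many evaluations of the model.

There are three results. First, Theorem~\ref{main} identifies, in discrete time and for large $d$, the best worst-case convergence rate of any filter that makes subexponentially many evaluations and does not go back to past models. Whenever this rate is below one, the EKF approaches it with one evaluation per step. Second, Theorem~\ref{cont} gives the corresponding threshold for the continuous-time filter of \cite{BS}, with two further restrictions in the converse. Third, Theorem~\ref{past} shows that in discrete time the obstruction disappears when past models may be evaluated again. This gives an exponential separation between filtering and moving horizon estimation.

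Section~\ref{results} states the main result, and Sections~\ref{suff} and~\ref{nec} prove its two halves. Section~\ref{contsec} deals with continuous time and Section~\ref{pastsec} with estimators that revisit the past. Section~\ref{links} discusses earlier work and the scope of the results.

\section{Contraction and the best rate of a filter}\label{results}

Fix $A\in\RR^{n\times n}$, a matrix $C\in\RR^{p\times n}$ of rank $p$ with $0<p<n$, and matrices $B_i\in\RR^{n\times m_i}$, $H_i\in\RR^{r_i\times n}$ for $1\le i\le s$. We call these data the \emph{structure}. We write $m=\sum m_i$, and $Bw=\sum B_iw_i$ when $w$ has row blocks $w_1,\dots,w_s$. The Euclidean (Frobenius) norm is $|\cdot|$ and the operator norm is $\norm\cdot$. Symmetric matrices are ordered in the usual way.

For $d\ge1$ consider the system
\begin{equation}\label{sys}
x_{k+1}=f_k(x_k)=Ax_k+\sum_{i=1}^sB_i\,\phi_{i,k}(H_ix_k),\qquad y_k=Cx_k,
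\end{equation}
with state $x_k\in\RR^{n\times d}$. Let $\cF_d$ be the class of all such systems in which each $\phi_{i,k}:\RR^{r_i\times d}\to\RR^{m_i\times d}$ is $C^1$ and $1$-Lipschitz. Other Lipschitz constants can be absorbed in $B_i$, and inputs correspond to a block with $H_i=0$. For $d=1$ this is the usual setting of Lipschitz observer design. In general there are $n$ variables at each of $d$ sites, and the nonlinearities couple the sites freely. Jacobians, covariances and gains are linear maps between the full spaces $\RR^{n\times d}$ and $\RR^{p\times d}$.

Given $Q,R>0$, an initial guess $\hat x_0^-$ and $P_0^->0$, the EKF is
\begin{equation}\label{ekf}
\begin{aligned}
K_k&=P_k^-C^T(CP_k^-C^T+R)^{-1},\\
\hat x_k&=\hat x_k^-+K_k(y_k-C\hat x_k^-),& P_k&=(I-K_kC)P_k^-,\\
\hat x_{k+1}^-&=f_k(\hat x_k),& P_{k+1}^-&=F_kP_kF_k^T+Q,
\end{aligned}
\end{equation}
where $F_k$ is the Jacobian of $f_k$ at $\hat x_k$. We compare it with the following algorithms.

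\paragraph*{Definition 1} An \emph{evaluation} of $f_k$ at $q\in\RR^{n\times d}$ returns the value and all existing derivatives of each $\phi_{i,k}$ at $H_iq$. A \emph{filter with $N$ evaluations} is an algorithm that knows the structure and $d$, receives $y_0,y_1,\dots$ in turn, and learns about the nonlinearities only by adaptively chosen evaluations. It evaluates each $f_k$ at most $N$ times. These evaluations, and the estimate $\hat x_k$, are made before it receives $y_{k+1}$. Its memory and its other computations are unrestricted. A \emph{randomized} filter also depends measurably on a random seed.

\vspace{.3cm}

We take a filter to be defined on all data sequences, extending it arbitrarily if necessary. The EKF has $N=1$. Higher-order EKFs, unscented and Gaussian sum filters, ensemble Kalman filters and bootstrap particle filters also fit the definition, with $N$ the number of propagated points.

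\subsection{Main result}

Write $|v|_M^2=v^TMv$. Let $\rho_*$ be the infimum of the $\rho>0$ for which there are $M>0$ and $\tau_i\ge0$ such that
\begin{equation}\label{lmi}
|Av+Bw|_M^2\le\rho^2|v|_M^2+\sum_i\tau_i\bigl(|w_i|^2-|H_iv|^2\bigr)
\quad\text{for all }v\in\ker C,\ w\in\RR^m.
\end{equation}
For fixed $\rho$ this is a linear matrix inequality that does not involve $d$, and it is feasible for large $\rho$. Summed over the $d$ columns, it shows that $f_k$ multiplies the $M$-distance between two states with the same output by at most $\rho$. To a solution $M$ we associate the tuning
\begin{equation}\label{tuning}
Q=Q_0+\theta^2GRG^T,\qquad G=M^{-1}C^T(CM^{-1}C^T)^{-1}.
\end{equation}

\begin{thm}\label{main}
Fix a structure.

\emph{(a)} Let $\rho_*<\rho<1$, and let $M$ solve \eqref{lmi} for some rate $\rho_1<\rho$. For all $d\ge1$ and $Q_0,R>0$ there is $\theta_0$ such that, for $\theta\ge\theta_0$, the EKF tuned by \eqref{tuning} satisfies
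$$
|\hat x_k-x_k|\le\kappa\rho^k|\hat x_0^--x_0|\qquad(k\ge0)
$$
for every system in $\cF_d$ and all $x_0$, $\hat x_0^-$ and $P_0^->0$. The matrices $P_k$ and $P_k^{-1}$ remain bounded. Apart from the structure and $M,\rho_1,\rho$, the constant $\theta_0$ depends only on $\norm{Q_0},\norm R,\norm{R^{-1}}$, and $\kappa$ only on these and $\norm{P_0^-}$.

\emph{(b)} Let $0<\rho<\rho_*$. There are $c>0$ and $d_0$ such that, for every $d\ge d_0$ and every deterministic filter with at most $e^{cd}$ evaluations, there are a $C^\infty$ system in $\cF_d$ and an initial state with $|x_0|\le1$ for which
\begin{equation}\label{lower}
|\hat x_k-x_k|\ge c\rho^k
\end{equation}
for all $k\ge0$. For a randomized filter with at most $e^{cd}$ evaluations, there are such a system and initial state for which, with probability at least $1-e^{-cd}$, \eqref{lower} holds for all $k\le e^{cd}$.
\end{thm}

Say that a deterministic filter \emph{has rate $\rho$ on $\cF_d$} if $\limsup_k|\hat x_k-x_k|^{1/k}\le\rho$ for every system in $\cF_d$ and every $x_0$.

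\begin{cor}
The following are equivalent.
\begin{enumerate}
\item[(i)] The contraction inequality \eqref{lmi} is feasible for some $\rho<1$.
\item[(ii)] There is $\rho<1$ such that, for every $d$, some EKF with constant $Q,R$ has rate $\rho$ on $\cF_d$.
\item[(iii)] There are $\rho<1$ and $N_d=e^{o(d)}$ such that, for every $d$, some deterministic filter with $N_d$ evaluations has rate $\rho$ on $\cF_d$.
\end{enumerate}
When they hold, the infimum of the possible rates in (ii), and in (iii), is $\rho_*$.
\end{cor}

\paragraph{Proof} Under (i), part (a) gives (ii) with any $\rho\in(\rho_*,1)$. Statement (ii) is a special case of (iii). If (iii) held with $\rho<\rho_*$, part (b) applied to a rate strictly between $\rho$ and $\rho_*$ would give a contradiction for large $d$. Hence (iii) implies $\rho_*\le\rho<1$.

\subsection{An observable class on which filters diverge}\label{ex}

The obstruction in (b) need not be a lack of observability. Take the state $(y,z)$, with $y,z\in\RR^d$ and $y$ measured, and
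\begin{equation}\label{example}
y_{k+1}=z_k+\tfrac12\phi_k(z_k),\qquad z_{k+1}=4z_k.
\end{equation}
The map $z\mapsto z+\frac12\phi_k(z)$ has a $2$-Lipschitz inverse, so $y_{k+1}$ determines $z_k$ and $z_{k+1}$. Up to a factor, every metric has the form $(z-ly)^2+\varepsilon y^2$. Taking $v=(0,1)$ and $w=\pm1$ in \eqref{lmi} gives $\rho\ge|4-l|+|l|/2\ge2$. Thus $\rho_*\ge2$. For large $d$, every deterministic filter with at most $e^{cd}$ evaluations therefore diverges exponentially on some system \eqref{example}.

\section{Sufficiency of the contraction condition}\label{suff}

\paragraph{Proof of Theorem~\ref{main}(a)} The matrix $\Pi=I-GC$ is the $M$-orthogonal projector onto $\ker C$. The EKF and the tuning \eqref{tuning} are covariant under linear changes of coordinates in $\RR^n$ and $\RR^p$, and these change norms by factors independent of $d$. So we may assume $M=I$, $C=(I\ \ 0)$ and $G=C^T$.

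Let $F$ be the Jacobian of any $f_k$ at any point. For $v\in\RR^{n\times d}$ we have $Fv=Av+Bw$ with $|w_i|\le|H_iv|$. Summing \eqref{lmi} over the columns when $Cv=0$, we obtain
\begin{equation}\label{jac}
\norm{F\Pi}\le\rho_1,\qquad\norm F\le\Lambda:=\norm A+\sum_i\norm{B_i}\norm{H_i}.
\end{equation}

Set $\Sigma_0=P_0^-$ and $\Sigma_{k+1}=F_kP_kF_k^T+Q_0$. Then $P_k^-=\Sigma_k+\theta^2GRG^T$ for $k\ge1$. Since $\Pi G=0$, we have $\Pi P_k^-=\Pi\Sigma_k$ for all $k$. For any gain $K$,
$$
(I-KC)P_k^-(I-KC)^T+KRK^T-P_k=(K-K_k)(CP_k^-C^T+R)(K-K_k)^T.
$$
The choice $K=G$ gives $P_k\le\Pi\Sigma_k\Pi+GRG^T$. By \eqref{jac}, $\norm{\Sigma_{k+1}}\le\rho_1^2\norm{\Sigma_k}+b$ with $b=\Lambda^2\norm R+\norm{Q_0}$. Hence
\begin{equation}\label{sigma}
\norm{\Sigma_k}\le\rho_1^{2k}\norm{P_0^-}+b/(1-\rho_1^2),
\end{equation}
whatever the value of $\theta$. This bounds $P_k$, and for $k\ge1$ we also have $P_k^{-1}=(P_k^-)^{-1}+C^TR^{-1}C\le Q_0^{-1}+C^TR^{-1}C$.

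For $k\ge1$ we have $K_k-G=(\Pi\Sigma_kC^T-GR)(CP_k^-C^T+R)^{-1}$ and $CP_k^-C^T\ge\theta^2R$, so that
\begin{equation}\label{gain}
\norm{K_k-G}\le\theta^{-2}\norm{R^{-1}}\bigl(\norm{\Sigma_k}+\norm R\bigr).
\end{equation}
As in \cite{BS}, freeze the gains and consider the virtual system
$$
z_{k+1}=f_k\bigl(z_k+K_k(y_k-Cz_k)\bigr).
$$
Both $x_k$ and $\hat x_k^-$ solve it. Its Jacobian at any point has the form $F\Pi-F(K_k-G)C$. By \eqref{jac}--\eqref{gain}, the norm of this Jacobian is at most $\rho\,(1+\rho_1^{2k}\norm{P_0^-})$ for all $k\ge1$, as soon as $\theta$ exceeds a number $\theta_0$ with the stated dependence. The product of the factors $1+\rho_1^{2k}\norm{P_0^-}$ converges. The result follows, because $\norm{K_0}\le\norm{P_0^-}\norm{R^{-1}}$, the other gains are bounded by \eqref{gain}, and $\hat x_k-x_k=(I-K_kC)(\hat x_k^--x_k)$.

\begin{rem}
The bounds \eqref{sigma} and \eqref{gain} hold for arbitrary data $y_k$. Under bounded process and measurement disturbances, the true state solves the virtual system up to a proportional error. The estimation error is then bounded by $\kappa\rho^k|\hat x_0^--x_0|$ plus a constant times the size of the disturbances.
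\end{rem}

\section{Necessity of the contraction condition}\label{nec}

We first turn the failure of \eqref{lmi} into a self-reproducing pattern of unmeasured errors. We then place this pattern in directions of $\RR^d$ that the filter never explores.

\subsection{A certificate of non-contraction}

\begin{lem}\label{sep}
Let $\mathcal K$ be a finite product of cones of positive semidefinite matrices, possibly of size one. Let $\Psi$ be a homogeneous quadratic map from a Euclidean space into the span of $\mathcal K$. Then either some $Y$ in the interior of $\mathcal K$ satisfies $\langle Y,\Psi(u)\rangle\ge0$ for all $u$, or there are $u_1,\dots,u_\ell$, not all zero, with $-\sum_j\Psi(u_j)\in\mathcal K$.
\end{lem}

\paragraph{Proof} The convex hull of the image of the unit sphere is compact. If it meets $-\mathcal K$, the second alternative holds. Otherwise some linear form $\langle Y,\cdot\rangle$ is positive on the hull and nonpositive on $-\mathcal K$. Since $\mathcal K$ is self-dual, $Y\in\mathcal K$. By compactness, positivity survives a small perturbation of $Y$ into the interior.

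\begin{lem}\label{cert}
If $0<\rho<\rho_*$, there are $\mu\in(0,1)$, $\ell\ge1$, and matrices $0\ne E\in\RR^{n\times\ell}$, $W\in\RR^{m\times\ell}$, $U\in\RR^{\ell\times\ell}$ such that
\begin{equation}\label{certeq}
CE=0,\qquad|W_i|\le\mu|H_iE|,\qquad\norm U\le\mu,\qquad(AE+BW)U=\rho E.
\end{equation}
\end{lem}

\paragraph{Proof} Choose $\mu\in(0,1)$ with $\rho'=\rho/\mu^2<\rho_*$. Apply Lemma~\ref{sep} on $\ker C\times\RR^m$ to
$$
\Psi(v,w)=\Bigl(\rho'^2vv^T-(Av+Bw)(Av+Bw)^T,\ \bigl(|w_i|^2-|H_iv|^2\bigr)_i\Bigr).
$$
The first alternative would make \eqref{lmi} feasible at rate $\rho'$. So the second holds. Its vectors form the columns of matrices $E',W'$, not both zero, with
$$
CE'=0,\quad|W_i'|\le|H_iE'|,\quad(AE'+BW')(AE'+BW')^T\ge\rho'^2E'E'^T.
$$
In particular $E'\ne0$. Put $E=(E'\ \ \sqrt{\mu^{-2}-1}\,E')$, $W=(W'\ \ 0)$ and $J=AE+BW$. Then $EE^T=\mu^{-2}E'E'^T$, so $|W_i|\le\mu|H_iE|$ and
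$$
JJ^T\ge\rho'^2E'E'^T=(\rho/\mu)^2EE^T.
$$
The map $J^Tu\mapsto\rho E^Tu$ is therefore well defined on the range of $J^T$, with norm at most $\mu$. Extend it by zero on the orthogonal complement and call it $U^T$.

\subsection{Directions that are never explored}

Let $U\in\RR^{\ell\times\ell}$ satisfy $\norm U<1$. Set $V=(I-UU^T)^{1/2}$ and $\Gamma=\sqrt\ell/(1-\norm U)\ge1$. For a sequence $\eta=(\eta_k)_{k\ge0}$ of $\ell\times d$ matrices with entries $\pm d^{-1/2}$, define
\begin{equation}\label{g}
g_k=\sum_{j\ge0}U^jV\eta_{k+j},\qquad\text{so that}\quad g_k=V\eta_k+Ug_{k+1},\quad|g_k|\le\Gamma.
\end{equation}
The matrix $g_k$ depends only on $\eta_k,\eta_{k+1},\dots$. In the application, everything the filter knows at step $k$ will depend only on the earlier terms.

\begin{lem}\label{hide}
Given $U$, $n$ and $\delta\in(0,1)$, there are $c>0$ and $d_0$ with the following property. Let $d\ge d_0$. For each $k$, let $Z_k\subset\RR^{n\times d}$ be a set of at most $e^{2cd}$ matrices that depends only on $\eta_0,\dots,\eta_{k-1}$. Then there is a sequence $\eta$ such that, for every $k$,
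\begin{equation}\label{far}
|Dg_k|\le(1+\delta)|D|,\qquad|Dg_k-D'z|\ge(1-\delta)|D|
\end{equation}
for all $z\in Z_k$ and all matrices $D,D'$ of compatible sizes. Moreover, if the signs in $\eta$ are independent and uniform, this property fails at any given $k$ with probability at most $e^{-3cd}$.
\end{lem}

\paragraph{Proof} Take independent uniform signs. Fix $\varepsilon\in(0,1)$, to be chosen small in terms of $\delta$ and $n$, and $h\ge1$ with $\norm U^h\Gamma\le\varepsilon$. Let $g_k'$ be the sum of the first $h$ terms in \eqref{g}. Then $|g_k-g_k'|=|U^hg_{k+h}|\le\varepsilon$. The $d$ columns of $g_k'$ are independent, centered, of norm at most $\Gamma/\sqrt d$, and independent of $\eta_0,\dots,\eta_{k-1}$. A telescoping sum gives $\EE\,g_k'g_k'^T=I-U^h(U^h)^T$.

For each $z\in Z_k$, choose an orthonormal basis of the row space of $z$. It consists of at most $n$ vectors of $\RR^d$. Let $\cB_k$ be the event that $|g_k'g_k'^T-\EE\,g_k'g_k'^T|>\varepsilon$, or that $|g_k'u|>\varepsilon$ for one of these basis vectors $u$.

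Outside $\cB_k$ we have $\norm{g_k'g_k'^T-I}\le2\varepsilon$, so $|Dg_k'|^2\le(1+2\varepsilon)|D|^2$. The rows of $D'z$ lie in the row space of $z$. Projecting onto its orthogonal complement gives
$$
|Dg_k'-D'z|^2\ge|Dg_k'|^2-\sum_u|Dg_k'u|^2\ge(1-2\varepsilon-n\varepsilon^2)|D|^2,
$$
where $u$ runs over the basis chosen for $z$. Since $|D(g_k-g_k')|\le\varepsilon|D|$, property \eqref{far} holds outside $\cB_k$ if $\varepsilon$ is small enough.

Hoeffding's inequality \cite{hoeffding} states that a sum of independent variables with $|X_j|\le b_j$ deviates from its mean by more than $t$ with probability at most $2\exp(-t^2/(2\sum b_j^2))$. Conditionally on $\eta_0,\dots,\eta_{k-1}$, each entry of $g_k'g_k'^T$ or of $g_k'u$ is such a sum over the columns, with $\sum b_j^2\le\Gamma^4/d$. Take $t=\varepsilon/\ell$ and $c=\varepsilon^2/(12\ell^2\Gamma^4)$. For large $d$,
\begin{equation}\label{prob}
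\PP(\cB_k\mid\eta_0,\dots,\eta_{k-1})\le2(\ell^2+\ell ne^{2cd})e^{-6cd}\le e^{-3cd}\le\frac1{4h}.
\end{equation}
This proves the last assertion.

To avoid all the $\cB_k$ at once we use the one-sided local lemma argument of Peres and Schlag \cite{peres}. Let $\cG_k$ be the event that no $\cB_j$ with $j<k$ occurs; it is the whole space for $k\le0$. We claim that $\PP(\cG_{k+1})\ge(1-\frac1{2h})\PP(\cG_k)$. If this holds for smaller indices, then
$$
\PP(\cG_k)\ge\bigl(1-\tfrac1{2h}\bigr)^{h-1}\PP(\cG_{k-h+1})\ge\tfrac12\PP(\cG_{k-h+1}).
$$
The event $\cB_j$ depends only on $\eta_0,\dots,\eta_{j+h-1}$, so $\cG_{k-h+1}$ depends only on $\eta_0,\dots,\eta_{k-1}$. By \eqref{prob},
$$
\PP(\cB_k\cap\cG_k)\le\PP(\cB_k\cap\cG_{k-h+1})\le\frac{\PP(\cG_{k-h+1})}{4h}\le\frac{\PP(\cG_k)}{2h},
$$
which proves the claim. The $\cG_k$ are thus nested nonempty closed subsets of the compact space of sign sequences, and they have a common point.

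\subsection{Construction of the system}

\paragraph{Proof of Theorem~\ref{main}(b)} Take $\mu,E,W,U$ from Lemma~\ref{cert}, and scale $E$ and $W$ together so that $|E|=1/\Gamma$. Let $\delta=(1-\mu)/3$, so that $(1+\delta)\mu<1-\delta$. For a sequence $\eta$, define
\begin{gather*}
\bar x_0=0,\qquad\bar x_{k+1}=A\bar x_k+\rho^k(AE+BW)V\eta_k,\\
x_k=\bar x_k+\rho^kEg_k,\qquad w_k=\rho^kWg_k.
\end{gather*}
By \eqref{certeq} and \eqref{g},
\begin{equation}\label{traj}
x_{k+1}=Ax_k+Bw_k,\qquad|x_0|\le1,\qquad y_k:=Cx_k=C\bar x_k.
\end{equation}
In particular $y_0,\dots,y_k$ depend only on $\eta_0,\dots,\eta_{k-1}$.

Run the filter on these outputs, answering every evaluation as if all the nonlinearities were zero. Call this the \emph{nominal run}. Let $Z_k$ consist of the matrices $\rho^{-k}(q-\bar x_k)$, where $q$ is the estimate $\hat x_k$ or a point at which $f_k$ is evaluated in this run. These points are chosen before $y_{k+1}$ is received, so $Z_k$ depends only on $\eta_0,\dots,\eta_{k-1}$. With $c$ as in Lemma~\ref{hide}, it has at most $e^{cd}+1\le e^{2cd}$ elements for large $d$. Fix the sequence $\eta$ given by that lemma. For all $k$, all $i$ and all these points $q$, \eqref{far} yields
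\begin{gather}
|w_{i,k}|\le(1+\delta)\mu\rho^k|H_iE|,\qquad|H_i(x_k-q)|\ge(1-\delta)\rho^k|H_iE|,\label{room}\\
|x_k-\hat x_k|\ge(1-\delta)\rho^k/\Gamma.\label{err}
\end{gather}

Since $(1+\delta)\mu<1-\delta$, there is a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, has compact support in $[0,1-\delta)$, and satisfies $|\chi'|\le1/((1+\delta)\mu)$. If $H_iE=0$, then $w_{i,k}=0$ and we set $\phi_{i,k}=0$. Otherwise we set
\begin{equation}\label{bump}
\phi_{i,k}(\zeta)=\chi\Bigl(\frac{|\zeta-H_ix_k|}{\rho^k|H_iE|}\Bigr)\,w_{i,k}.
\end{equation}
This map is smooth, and it is $1$-Lipschitz by the first inequality in \eqref{room}. As $\phi_{i,k}(H_ix_k)=w_{i,k}$, equation \eqref{traj} shows that $x_k$ is a trajectory of the resulting system, with output $y_k$. By the second inequality in \eqref{room}, $\phi_{i,k}$ vanishes near every point at which the nominal run evaluates it. By induction on the successive evaluations, the run of the filter on this system is the nominal run. Thus \eqref{err} gives \eqref{lower}, after decreasing $c$.

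For a randomized filter, define the nominal run separately for each seed and take $\eta$ random. The probability that \eqref{far} fails for some $k\le e^{cd}$ is at most $(e^{cd}+1)e^{-3cd}\le e^{-cd}$. By Fubini's theorem, the same bound holds over the seed alone for some fixed $\eta$. The first inequality in \eqref{room} does not involve the seed, so it holds for all $k\le e^{cd}$. Use \eqref{bump} for these $k$, set $\phi_{i,k}=0$ afterwards, and conclude as before.

\begin{rem}
If $\rho\ge1$, the second derivatives of the maps \eqref{bump} are bounded uniformly in $k$ and $d$. The divergence therefore occurs under the bounded Hessian assumption of the local theory.
\end{rem}

\section{The continuous-time filter}\label{contsec}

Let $\cF_d^{\rm ct}(L)$ be the class of systems
$$
\dot x=f(x,t)=Ax+\sum_iB_i\phi_i(H_ix,t),\qquad y=Cx,
$$
where each $\phi_i$ is $L$-Lipschitz in its first argument and smooth apart from jumps at a locally finite set of times. With $F$ the Jacobian of $f$ at $\hat x$, the filter studied in \cite{BS} is
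\begin{equation}\label{ekfc}
\dot{\hat x}=f(\hat x,t)+PC^TR^{-1}(y-C\hat x),\qquad\dot P=FP+PF^T+Q-PC^TR^{-1}CP.
\end{equation}
Let $\alpha_*\in[-\infty,\infty)$ be the infimum of the $\alpha$ for which there are $M>0$ and $\tau_i\ge0$ such that, for all $v\in\ker C$ and $w\in\RR^m$,
\begin{equation}\label{lmic}
2v^TM(Av+Bw)\le2\alpha|v|_M^2+\sum_i\tau_i\bigl(|w_i|^2-|H_iv|^2\bigr).
\end{equation}

A curve of unlimited speed could explore a whole ball in a short time. In continuous time we must therefore bound the corrections as well as the number of points.

\paragraph*{Definition 2} A \emph{filter of size $N$} on $\cF_d^{\rm ct}(L)$ assigns, to each system of the class and each continuous signal $y$, locally absolutely continuous curves $q_1=\hat x,q_2,\dots,q_N$ on $[0,\infty)$ with two properties.
\begin{enumerate}
\item[(L)] The curves on $[0,t]$ are unchanged if we modify $y$ after time $t$, and modify the $\phi_i$ in such a way that, for every $t'\le t$, the map $\phi_i(\cdot,t')$ stays the same near each point $H_iq_j(t')$.
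\item[(B)] If $y$ is the output of a trajectory with $|x(0)|\le1$, then $\int_t^{t+1}|\dot q_j-f(q_j,t')|\,dt'\le N$ for all $t$ and $j$.
\end{enumerate}

\begin{thm}\label{cont}
Fix a structure.

\emph{(a)} Let $\alpha_*<-\gamma<0$, and let $M$ solve \eqref{lmic} for some $\alpha=-\gamma_1<-\gamma$. For all $d$, all $Q_0,R>0$ and all large $\theta$, the filter \eqref{ekfc} tuned by \eqref{tuning} satisfies
$$
|\hat x(t)-x(t)|\le\kappa e^{-\gamma t}|\hat x(0)-x(0)|
$$
for every system in $\cF_d^{\rm ct}(1)$, all initial states and all $P(0)>0$. Here $\kappa$ depends on the tuning and $\norm{P(0)}$, but not on the system or the initial states. With $Q_0=I$, $R=I$, $P(0)=I$ and $\hat x(0)=0$, one can take $\theta$, $\kappa$ and the size of this filter independent of $d$.

\emph{(b)} Let $\alpha_*>0$ and $L>1$. There are $c>0$ and $d_0$ such that, for $d\ge d_0$ and every filter of size at most $e^{cd}$ on $\cF_d^{\rm ct}(L)$, some system of this class has a trajectory with $|x(0)|\le1$ and $|\hat x(t)-x(t)|\ge c$ for all $t\ge0$.
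\end{thm}

\paragraph{Proof of (a)} Normalize as in Section~\ref{suff}, then multiply the output and the first block of the state by $R^{-1/2}$. Now $R=I$, $C=(I\ \ 0)$ and $Q=Q_0+\theta^2C^TC$. By \eqref{lmic}, every Jacobian satisfies $F_{22}+F_{22}^T\le-2\gamma_1I$. Let $\Lambda\ge1$ bound $\norm{Q_0}$ and all the $\norm F$. Solutions exist for all time, since $P>0$, $\dot P\le FP+PF^T+Q$, and $f$ is globally Lipschitz. We bound the blocks of $P$ in turn.

First, $F_{21}P_{12}+P_{21}F_{21}^T-P_{21}P_{12}\le F_{21}F_{21}^T$, so
$$
\dot P_{22}\le F_{22}P_{22}+P_{22}F_{22}^T+2\Lambda^2I.
$$
Hence eventually $\norm{P_{22}}\le a:=2\Lambda^2/\gamma_1$, whatever the value of $\theta$.

From then on, a unit eigenvector $u$ of $P_{11}$ with eigenvalue $\lambda$ satisfies $|P_{21}u|\le\sqrt{a\lambda}$, because $P>0$. The Riccati equation gives
$$
|u^T\dot P_{11}u-\theta^2+\lambda^2|\le\Lambda(3\lambda+a+1).
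$$
For large $\theta$, the quantity $u^T\dot P_{11}u$ is at least $1$ if $\lambda\le\theta/2$ and at most $-1$ if $\lambda\ge2\theta$. Applying this to the extreme eigenvalues, we find that eventually $\frac\theta2I\le P_{11}\le2\theta I$.

Finally,
$$
\dot P_{21}=-P_{21}P_{11}+F_{21}P_{11}+F_{22}P_{21}+P_{21}F_{11}^T+P_{22}F_{12}^T+(Q_0)_{21}.
$$
The upper right derivative of $\norm{P_{21}}$ is then at most $-(\frac\theta2-2\Lambda)\norm{P_{21}}+\Lambda(2\theta+a+1)$. For large $\theta$, eventually $\norm{P_{21}}\le5\Lambda$.

Once the three bounds hold, the Jacobian $\tilde F$ of $f$ at any point satisfies, for all $v=(v_1,v_2)$ and large $\theta$,
$$
\langle v,(\tilde F-PC^TC)v\rangle\le-\bigl(\tfrac\theta2-\Lambda\bigr)|v_1|^2+7\Lambda|v_1||v_2|-\gamma_1|v_2|^2\le-\gamma|v|^2.
$$
The virtual system $\dot z=f(z,t)+PC^T(y-Cz)$, solved by both $x$ and $\hat x$, is then contracting on the whole space at rate $\gamma$. The length of the transient and the size of $P$ during it are bounded in terms of $\Lambda,\gamma_1,\theta$ and $\norm{P(0)}$. This gives $\kappa$. Property (L) follows from uniqueness of solutions of \eqref{ekfc}, and (B) from the bounds on $P$ and on the error. None of these bounds involves $d$ otherwise.

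\paragraph{Proof of (b)} Fix $\alpha\in(0,\alpha_*)$. Apply Lemma~\ref{sep} as in Lemma~\ref{cert}, with first component $2\alpha vv^T-(Av+Bw)v^T-v(Av+Bw)^T$. We obtain $E\ne0$ and $W$ such that, with $J=AE+BW$,
\begin{equation}\label{certc}
CE=0,\qquad|W_i|\le|H_iE|,\qquad JE^T+EJ^T-2\alpha EE^T\ge0.
\end{equation}
Multiply $E$ and $W$ on the right by a matrix whose columns form an orthonormal basis of the row space of $E$. This preserves \eqref{certc} and makes $E$ injective. If $E^Tu=0$, the nonnegative quadratic form in \eqref{certc} vanishes at $u$. Its matrix then annihilates $u$, so $EJ^Tu=0$ and $J^Tu=0$. Hence $J=ES$ for some $S$, and $S+S^T\ge2\alpha I$.

Choose $\delta>0$ with $(1+\delta)^2<L(1-3\delta)$, and $\Delta\in(0,1]$ with $\norm{e^{S\sigma}-I}\le\delta$ for $0\le\sigma\le\Delta$. The matrix $U=e^{-S\Delta}$ has norm at most $e^{-\alpha\Delta}<1$. Define $g_k$ by \eqref{g}, and scale $E,W$ so that $|E|=1/\Gamma$. For $t=k\Delta+\sigma$ with $0\le\sigma<\Delta$, set
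$$
x(t)=e^{A\sigma}\bar x_k+Ee^{S\sigma}g_k,\qquad w(t)=We^{S\sigma}g_k,
$$
where $\bar x_0=0$ and $\bar x_{k+1}=e^{A\Delta}\bar x_k+EU^{-1}V\eta_k$. Then $x$ is continuous, $|x(0)|\le1$ and $\dot x=Ax+Bw$. The output $y=Cx$ on $[0,(k+1)\Delta]$ depends only on $\eta_0,\dots,\eta_{k-1}$.

Let $q_j$ be the curves of the filter for this signal and zero nonlinearities. By (L), they have the same dependence on $\eta$. Let $\sigma_k$ be the largest $\sigma\le\Delta$ such that $\int_{k\Delta}^{k\Delta+\sigma}|\dot q_j-Aq_j|\le N+1$ for all $j$. The curves
$$
\sigma\mapsto e^{-A\sigma}q_j(k\Delta+\sigma)-\bar x_k,\qquad0\le\sigma\le\sigma_k,
$$
have length at most $e^{\norm A}(N+1)$. Let $H$ stand for $I$ or for any $H_i$ with $H_iE\ne0$, and fix $\varepsilon>0$ with $\varepsilon e^{\norm A}\norm H\le\delta|HE|$ for all these $H$. The curves have an $\varepsilon$-net $Z_k$ of $O(N^2)$ points, with a constant independent of $d$. Lemma~\ref{hide} therefore applies for large $d$ if $N\le e^{cd/2}$, with $c$ the constant of that lemma. For the resulting $\eta$,
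\begin{align*}
|w_i(t)|&\le(1+\delta)^2|H_iE|&&\text{for all }t,\\
|H(x(t)-q_j(t))|&\ge(1-\delta)|HEe^{S\sigma}|-\delta|HE|\ge(1-3\delta)|HE|&&\text{if }\sigma\le\sigma_k.
\end{align*}

Define $\phi_i(\zeta,t)=\chi(|\zeta-H_ix(t)|/|H_iE|)\,w_i(t)$, or $\phi_i=0$ if $H_iE=0$. Here $\chi$ is as in \eqref{bump}, but with support in $[0,1-3\delta)$ and $|\chi'|\le L/(1+\delta)^2$. This system belongs to $\cF_d^{\rm ct}(L)$ and has $x$ as a trajectory.

Suppose that $k$ is the first index with $\sigma_k<\Delta$. Up to time $k\Delta+\sigma_k$, each $\phi_i$ vanishes near the points $H_iq_j$. By (L), the filter produces the same curves on this system up to that time, and $f(q_j,t)=Aq_j$ along them. One of them has a total correction of $N+1$ in less than unit time, contradicting (B). So $\sigma_k=\Delta$ for all $k$, the two runs agree forever, and $|x(t)-\hat x(t)|\ge(1-3\delta)/\Gamma$. Decreasing $c$ completes the proof.

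\subsection{An explicit threshold}

For $\beta>0$, consider the state $(y,z_1,z_2)$, with $y$ measured, $\phi$ $1$-Lipschitz, and
$$
\dot y=z_1+\beta\phi(z_2,t),\qquad\dot z_1=z_1+z_2,\qquad\dot z_2=z_2.
$$
The $z$-components of two trajectories differ by $e^t(a+tb,\,b)$ for some $a,b\in\RR^d$. Equal outputs force $|a+tb|\le\beta|b|$, which on an interval longer than $2\beta$ implies $a=b=0$. All these systems are therefore observable, for every $\beta$ and $d$.

We claim that $\alpha_*=1-1/(2\beta)$. If \eqref{lmic} is infeasible for some real $\alpha$, the argument above gives \eqref{certc} with $J=ES$. Let $X$ be the Gram matrix of the last two rows of $E$. The first row of $J$ vanishes, so $X_{11}=\beta^2|W|^2\le\beta^2X_{22}$, and we may take $X_{22}=1$. With $\lambda=1-\alpha$, \eqref{certc} gives
$$
\begin{pmatrix}2\lambda X_{11}+2X_{12}&2\lambda X_{12}+1\\2\lambda X_{12}+1&2\lambda\end{pmatrix}\ge0.
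$$
Hence $\lambda\ge0$ and $4\lambda^2(X_{11}-X_{12}^2)\ge1$, so $\alpha\le1-1/(2\beta)$. Conversely, \eqref{certc} holds with $\alpha=1-1/(2\beta)$ when $E$ has rows $(0,0)$, $(\beta,0)$, $(0,1)$ and $W=(-1,0)$. Summing \eqref{lmic} over these two columns excludes every smaller $\alpha$.

For $\beta<1/2$, the tuned EKF thus converges globally in every dimension. For $\beta>1/2$ and large $d$, no filter of size at most $e^{cd}$ converges on the whole class: apply (b) to the structure with some $\beta'\in(1/2,\beta)$, and $L=\beta/\beta'$.

\section{Estimators that revisit the past}\label{pastsec}

We return to discrete time and allow $f_k$ to be evaluated after later outputs have arrived. Let $\omega_T$ be the supremum of $|v_T|$, over all $d$ and all sequences $v_k\in\RR^{n\times d}$, $w_k\in\RR^{m\times d}$ with $|v_0|\le1$ and
\begin{gather}
v_{k+1}=Av_k+Bw_k\quad(k<T),\qquad Cv_k=0\quad(k\le T),\label{silent}\\
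|w_{i,k}|\le|H_iv_k|\quad(k<T).\label{cone}
\end{gather}
Set $\rho_0=\inf_{T\ge1}\omega_T^{1/T}$.

The difference of two trajectories with equal outputs satisfies \eqref{silent}--\eqref{cone}. Conversely, given such sequences, there are linear $1$-Lipschitz maps sending $H_iv_k$ to $w_{i,k}$. Both $v_k$ and $-v_k$ are then trajectories of one system, with zero output. So even an estimator that knows the whole model can satisfy $|\hat x_k-x_k|\le\kappa\rho^k|x_0|$ on every $\cF_d$, with a fixed $\kappa$, only if $\omega_T\le\kappa\rho^T$ for all $T$. This forces $\rho\ge\rho_0$, and we call $\rho_0$ the \emph{detectability limit}.

\begin{thm}\label{past}
For every $\rho>\rho_0$ there are $T$, $N$ and $\kappa$, independent of $d$, and a causal estimator such that $|\hat x_k-x_k|\le\kappa\rho^k|\hat x_0-x_0|$ for every system in $\cF_d$ and all $x_0,\hat x_0$. It evaluates each $f_k$ at $N$ points, no later than step $k+T$, and uses no derivatives.
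\end{thm}

\paragraph{Proof} Choose $T$ and $\omega$ with $\omega_T<\omega<\rho^T$. On the space of those $(v_0,w)$ with $d=1$ that satisfy \eqref{silent}, apply Lemma~\ref{sep} to
$$
\Psi=\bigl(\omega^2|v_0|^2-|v_T|^2,\ (|w_{i,k}|^2-|H_iv_k|^2)_{i,k}\bigr).
$$
The second alternative would give a nonzero matrix solution of \eqref{silent}--\eqref{cone} with $|v_T|\ge\omega|v_0|$. Since $|v_T|\le\omega_T|v_0|$, we would have $v_0=0$, and then \eqref{cone} would make the whole solution zero. So there are $\tau_{i,k}>0$ such that \eqref{silent} implies
\begin{equation}\label{window}
|v_T|^2+\sum_{i,k}\tau_{i,k}|H_iv_k|^2\le\omega^2|v_0|^2+\sum_{i,k}\tau_{i,k}|w_{i,k}|^2=:|(v_0,w)|_*^2.
\end{equation}
Summing over columns extends this to every $d$.

We describe the estimator on the first window. Let $\xi^0_0,\dots,\xi^0_T$ be the trajectory of \eqref{sys} starting at $\hat x_0$, and return $\hat x_k=\xi_k^0$ for $k<T$. At step $T$, let $\mathcal Y$ be the affine space of those $(\xi_0,\nu)$ for which the solution of $\xi_{k+1}=A\xi_k+B\nu_k$ has outputs $y_0,\dots,y_T$. It contains the true pair $(x_0,\nu^*)$, where $\nu^*_{i,k}=\phi_{i,k}(H_ix_k)$. For $j=0,\dots,N-1$, project
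$$
\bigl(\hat x_0,\ (\phi_{i,k}(H_i\xi_k^j))_{i,k}\bigr)
$$
onto $\mathcal Y$ in the norm $|\cdot|_*$. Call the result $(\xi_0^{j+1},\nu^{j+1})$, and let $\xi^{j+1}$ be the corresponding solution. Return $\hat x_T=\frac1N\sum_{j=1}^N\xi_T^j$.

Put $a_j=\sum_{i,k}\tau_{i,k}|H_i(\xi_k^j-x_k)|^2$. The difference of two points of $\mathcal Y$ satisfies \eqref{silent}. The projection does not increase the distance to $(x_0,\nu^*)$, and the $\phi_{i,k}$ are $1$-Lipschitz. So \eqref{window} gives
$$
|\xi_T^{j+1}-x_T|^2+a_{j+1}\le|(\xi_0^{j+1}-x_0,\nu^{j+1}-\nu^*)|_*^2\le\omega^2|\hat x_0-x_0|^2+a_j.
$$
The $f_k$ have a Lipschitz constant independent of $d$, so $a_0\le a|\hat x_0-x_0|^2$ with $a$ independent of $d$. Summing over $j$ and using convexity,
$$
|\hat x_T-x_T|^2\le(\omega^2+a/N)|\hat x_0-x_0|^2\le\rho^{2T}|\hat x_0-x_0|^2
$$
for $N$ large. Repeat this on each window of length $T$. Inside a window the error grows by at most a fixed factor, which gives $\kappa$.

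\vspace{.3cm}

For the class \eqref{example}, $\omega_1=0$. Hence $\rho_0=0$, while $\rho_*\ge2$. On this class a filter needs exponentially many evaluations per step to converge at all, whereas a number independent of $d$ gives any prescribed rate once the past may be revisited.

\section{Links with earlier work}\label{links}

\subsection{Comparison with known convergence results}

Corollary~1 of \cite{BS} gives global convergence for linear outputs when the variation of the Jacobian, multiplied by $P(t)$, is dominated by $Q$. Theorem~\ref{cont}(a) replaces this with a condition on the model alone, and assumes nothing about $P(t)$. The term $\theta^2GRG^T$ is a semidefinite version of the matrix added to the Riccati equation in \cite[Section~4.3]{BS}. The virtual system is the same, but its contraction is proved in a constant metric instead of $P^{-1}$.

Inequalities such as \eqref{lmi} and \eqref{lmic} are standard sufficient conditions for constant gain observers \cite{rajamani,arcak,acikmese}. Indeed the constant gain $G$ also achieves the rate of Theorem~\ref{main}(a), and the tuning works by keeping the Kalman gain close to it. Inflation is used for a similar purpose in \cite{karvonen}, for fully observed and integrated velocity models. The closest result to Theorem~\ref{main}(a) is due to Sanz-Alonso and Waniorek \cite{sanz}, who prove long-time accuracy of an ensemble filter inflated in the observed directions, under a squeezing property. The estimates \eqref{sigma} and \eqref{gain} parallel those in their Lemma~3.1 and Theorem~3.2. The main new point here is the converse: the condition is exact, and against all the filters of Definition~1. Table~\ref{tab} summarizes the comparison.

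\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|l|}
\hline
&\textbf{Hypothesis}&\textbf{Conclusion}&\textbf{Bound on $P$}&\textbf{Converse}\\
\hline
\cite[Cor.~2]{BS}&bounded Hessians&local&assumed&no\\
\cite[Cor.~1]{BS}&inequality on $P(t)$&global&assumed&no\\
\cite{krener}&triangular form&local&proved&no\\
\cite{deza}&triangular form&global&proved&no\\
\cite{sanz} (ensemble)&squeezing on a ball&noise-level error&proved&no\\
Theorem~\ref{main}&$\rho_*<1$&global&proved&for large $d$\\
\hline
\end{tabular}
\caption{Convergence results for the EKF and a related filter.}\label{tab}
\end{table}

\subsection{A complexity point of view}

Building a hard instance around the queries of an algorithm is the resisting oracle method of Nemirovski and Yudin \cite{NY}. Repeating a small linear structure over $d$ coordinates, and realizing a semidefinite certificate in high dimension, are familiar from the analysis of optimization methods \cite{lessard,taylor}. In our problem the dimension is fixed while the queries go on forever, and the exact outputs must not reveal the hidden directions. The expansion \eqref{g} and Lemma~\ref{hide} deal with these two difficulties.

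There are results of a similar spirit in control. Khargonekar and Poolla \cite{KP} showed that nonlinear controllers bring no advantage in uniformly optimal control of linear plants. Xie and Guo \cite{XG} found the critical Lipschitz constant for feedback control of an unknown scalar system. In filtering, the known collapse of particle filters in high dimension \cite{bengtsson} concerns importance weights, whereas Theorem~\ref{main}(b) does not depend on how the points are used.

Moving horizon estimators are observed to outperform the EKF in examples \cite{haseltine}. They converge under exponential detectability if nonconvex problems are solved globally \cite{knuefer}, and suboptimal versions can be built on an auxiliary convergent observer \cite{schiller}. Theorem~\ref{past} needs neither global optimization nor an auxiliary observer. It does require detectability of the whole class, which is stronger than detectability of one system.

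\subsection{Scope of the results}

The lower bounds are worst-case statements, for large $d$ and for time-varying nonlinearities known only through evaluations. They do not prevent a filter from doing better on a particular system, in low dimension, or with a formula for the model. Optimality refers to the noise-free convergence rate and not to the variance under noise. Nonlinear outputs are not treated. In continuous time, the converse needs property (B) and $L>1$, and it leaves the case $\alpha_*=0$ undecided.

\end{document}
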